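\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\mathsf d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A $\Lambda(1)$ criterion for the maximum principle]{Continuous time optimal control with amplitude and frequency constraints: a $\Lambda(1)$ criterion for the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Pontryagin maximum principle in continuous time when the Fourier coefficients of certain signals, such as control components or velocities, must vanish on possibly infinite stop bands. The control set is compact, pointwise state constraints are allowed, and the dynamics are Lipschitz in the state and measurable in time. We prove the following. (a) If the signals are independently actuated and each stop band is a $\Lambda(1)$ set in the sense of Rudin, then a maximum principle holds with an integrable multiplier whose spectrum lies in the stop bands. The Hamiltonian is maximized globally, and no convexity is assumed. (b) For \emph{every} other stop band this principle fails, already for a scalar strictly convex problem with a measurable drift. (c) Independent actuation cannot be dropped: for a scalar linear system with an analytic coefficient, two arbitrarily sparse $\Lambda(1)$ stop bands, one on the state and one on the control, can leave no nontrivial multiplier even among distributions. The criterion is not one of density. It admits some stop bands containing $N^{1-\eps}$ of the first $N$ harmonics, and it excludes the primes and some arbitrarily sparse stop bands.
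\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Since Euler's work on isoperimetric problems, finitely many integral constraints have been handled by attaching a multiplier to each. Forbidding one harmonic of a signal is a constraint of this kind. A sampled signal on a finite horizon has only finitely many harmonics, but in continuous time a stop band may contain infinitely many. This article asks which infinite stop bands are compatible with the maximum principle.

The question comes from Kotpalliwar, Paruchuri, Chatterjee and Banavar \cite{KPCB19}. Extending \cite{PC19,KPP18}, they state a discrete time maximum principle for nonsmooth systems subject at once to
\begin{itemize}[label=$\circ$,leftmargin=*]
\item pointwise constraints on the controls and on the states, and
\item frequency constraints on the controls and on the states.
\end{itemize}
The frequency constraints enter their Hamiltonian through multiplier signals made of the forbidden harmonics. They choose discrete time partly because they expect this combination of constraints to be very hard, and perhaps impossible, to treat in continuous time. We make two contributions to that question.

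The first is an exact criterion. We consider compact control sets, dynamics that are Lipschitz in the state and measurable in time, and constrained signals that the control can move independently of one another (Assumption~\ref{as:act}). The maximum principle with an integrable multiplier holds throughout this class \emph{if and only if every stop band is a $\Lambda(1)$ set} (Corollary~\ref{cor:iff}). These are the sets of frequencies on which convergence in measure forces convergence in $L^1$ \cite{Rud60}. On the positive side we obtain global maximization of the Hamiltonian, which in discrete time generally requires convexity. If the constrained signals are themselves nonsmooth in the state, Clarke's adjoint inclusion has to be convexified, and we show by an example that this is unavoidable in our class.

The second contribution concerns simultaneous constraints on a state and on the control that drives it. For a system $\dot x=a(t)u$ with $a$ positive and analytic, we construct two very sparse stop bands. Each is covered by our maximum principle when imposed alone. Together they leave no nontrivial multiplier, even among distributions (Theorem~\ref{th:sim}). Thus the full combination in \cite{KPCB19} does not carry over to continuous time without a hypothesis on the actuation.

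With finitely many forbidden harmonics the problem is covered by the classical nonsmooth theory \cite{Cla83,Vin00}. For constraints with values in a Banach space there are multiplier rules under finite codimensionality conditions; see \cite{Fat99,LY95}, and \cite{LLZZ21} for an abstract version in reflexive spaces. In those rules the space, a supply of variations and the codimension condition are hypotheses, so they do not say which stop bands are admissible. Our proof follows their scheme of Ekeland's principle and rapidly switching variations, together with mollification as in \cite{War75}. Two steps need new arguments. First, Lyapunov's convexity theorem can fail for infinitely many integrals \cite{KR68}. We replace it by a construction of Nazarov and Olevskii \cite{NO18} (see also \cite{KiP20}), made available by van der Waerden's theorem. Second, normalized multipliers may tend weakly to zero. We exclude this using uniform integrability and the pointwise maximum condition. We know of no earlier published link between $\Lambda(1)$ sets and the maximum principle.

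The problem is posed in \S\ref{sec:setup}, and \S\ref{sec:prelim} recalls $\Lambda(1)$ sets. The results are stated in \S\ref{sec:main}. We prove the maximum principle in \S\ref{sec:proof} and construct the counterexamples in \S\ref{sec:ex}. Appendix~\ref{app:A} states the quoted theorems, and Appendix~\ref{app:B} proves the auxiliary lemmas.

\section{Problem Setup}\label{sec:setup}

Let $I=[0,1]$ and $\widehat y(n)=\int_I y(t)e^{-2\pi\ii nt}\,dt$. A \emph{stop band} is a set $\Lambda\subset\Z$ with $\Lambda=-\Lambda$. Consider the system
\begin{equation}\label{e:sys}
\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=\bar x,\qquad y(t)=g(t,x(t),u(t)),
\end{equation}
with state $x(t)\in\R^d$, measurable control $u(t)\in\R^m$ and constrained signal $y(t)\in\R^r$. Given stop bands $\Lambda_1,\dots,\Lambda_r$, our problem is
\begin{equation}\label{e:ocp}
\boxed{\begin{aligned}
&\text{minimize}&& C(u):=\int_I c(t,x(t),u(t))\,dt+c_1(x(1))\\
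&\text{subject to}&&
\begin{cases}
\text{dynamics \eqref{e:sys}},\quad u(t)\in U\text{ a.e.},\quad x(1)\in S,\\
h_j(t,x(t))\le0\quad\text{for }t\in I,\ j=1,\dots,\ell,\\
\widehat{y_i}(n)=0\quad\text{for }n\in\Lambda_i,\ i=1,\dots,r,
\end{cases}
\end{aligned}}
\end{equation}
where
\begin{enumerate}[label=(\ref{e:ocp}-\alph*),leftmargin=*]
\item $U\subset\R^m$ is compact and $S\subset\R^d$ is closed;
\item $F:=(f,c,g)$ is measurable in $t$, continuous in $u$ and $L$-Lipschitz in $x$, and $|F(t,0,u)|\le L$, for some constant $L$;
\item $c_1$ is continuously differentiable, and each $h_j$ and $\nabla_xh_j$ is continuous.
\end{enumerate}

\begin{remark}\label{r:model}
A frequency constraint on a control component corresponds to $g_i=u_i$. For a state component, integration by parts gives
\[
\widehat{\dot x_i}(n)=x_i(1)-x_i(0)+2\pi\ii n\,\widehat{x_i}(n).
\]
Let $\Lambda$ be infinite with $0\notin\Lambda$. By the Riemann--Lebesgue lemma, $\widehat{x_i}$ vanishes on $\Lambda$ if and only if $x_i(1)=x_i(0)$ and $\widehat{\dot x_i}$ vanishes on $\Lambda$. This is the case $g_i=f_i$ with a terminal constraint.

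Finitely many further Fourier coefficients of states or controls can be constrained by adding integrators to the dynamics and adjusting $S$; they need not be counted in $y$. The offsets allowed in \cite{KPCB19} are included as well: to prescribe the harmonics of a bounded reference signal $b$, replace $g$ by $g-b(t)$.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

We write $\partial_x$ for Clarke's generalized gradient in $x$. The limiting normal cone $N_S(x)$ consists of the limits of vectors $\tau_k(x_k-s_k)$, where $\tau_k\ge0$, $x_k\to x$, and $s_k$ is a point of $S$ nearest to $x_k$. It is contained in Clarke's normal cone.

The \emph{spectrum} of a function is the support of its sequence of Fourier coefficients. For a stop band $\Lambda$, let $L^1_\Lambda$ be the space of real integrable functions on $I$ with spectrum in $\Lambda$. By Fej\'er's theorem, the trigonometric polynomials in $L^1_\Lambda$ are dense in it.

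\begin{definition}[\cite{Rud60}]
Let $q\ge1$. A set $\Lambda\subset\Z$ is a \emph{$\Lambda(q)$ set} if there is a constant $K$ such that $\|\phi\|_q\le K\|\phi\|_{q/2}$ for all trigonometric polynomials $\phi$ with spectrum in $\Lambda$.
\end{definition}

Every $\Lambda(q)$ set is a $\Lambda(1)$ set, by H\"older's inequality. We use the following standard equivalences.

\begin{theorem}[\cite{KP62,BE74}]\label{th:KP}
For a stop band $\Lambda$ the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\Lambda$ is a $\Lambda(1)$ set;
\item every sequence in $L^1_\Lambda$ that tends to $0$ in measure tends to $0$ in norm;
\item the unit ball of $L^1_\Lambda$ is uniformly integrable;
\item $L^1_\Lambda$ is reflexive.
\end{enumerate}
\end{theorem}

Two families of examples show that the property is not a matter of density.
\begin{itemize}[label=$\circ$,leftmargin=*]
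\item Lacunary stop bands are $\Lambda(1)$ sets. For each $q>2$ there are also $\Lambda(q)$ stop bands with at least a constant times $N^{2/q}$ elements in $[1,N]$ for all large $N$ \cite{Bou89}.
\item A stop band containing arbitrarily long arithmetic progressions is not a $\Lambda(1)$ set \cite{Rud60}. Indeed, suppose it contains $\{a_n+jk_n:|j|\le n\}$ with $k_n\ge1$, and let $K_n$ be the Fej\'er kernel of degree $n$. Then $e^{2\pi\ii a_nt}K_n(k_nt)$ has $L^1$ norm one and tends to $0$ in measure, so its real or imaginary part violates (b). This excludes the stop band $\{|n|>N\}$ of an ideal low-pass filter, the primes together with their negatives \cite{GT08}, and stop bands whose counting functions grow as slowly as we please.
\end{itemize}

\section{Main result}\label{sec:main}

Let $u^*$ solve \eqref{e:ocp}, with state $x^*$ and signal $y^*$.

\begin{assumption}[Independent actuation]\label{as:act}
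For almost every $t$, the set $g(t,x^*(t),U)$ is not contained in an affine hyperplane of $\R^r$.
\end{assumption}

For a single signal this says only that the control has some instantaneous effect on it. No uniformity in $t$ is required, and $u^*$ may be saturated at all times.

\begin{theorem}\label{th:pmp}
Suppose that $\Lambda_1,\dots,\Lambda_r$ are $\Lambda(1)$ sets, that $u^*$ solves \eqref{e:ocp}, and that Assumption~\ref{as:act} holds. Define the Hamiltonian
\[
H^\nu(t,x,u,p,\zeta):=\ip{p}{f(t,x,u)}-\nu c(t,x,u)-\ip{\zeta}{g(t,x,u)}.
\]
Then there exist
\begin{itemize}[label=$\circ$,leftmargin=*]
\item a scalar $\nu$, a vector $\lambda\in\R^d$ and finite measures $\mu_1,\dots,\mu_\ell$ on $I$,
\item an adjoint trajectory $p:I\to\R^d$ and a function $w\in L^1(I;\R^d)$, and
\item a frequency multiplier $\eta\in L^1(I;\R^r)$,
\end{itemize}
satisfying
\begin{enumerate}[label=\textup{(C-\roman*)},leftmargin=*]
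\item\label{C1} non-negativity and slackness: $\nu\ge0$, $\mu_j\ge0$, and $\mu_j$ is supported on $\{t:h_j(t,x^*(t))=0\}$;
\item\label{C2} non-triviality: $\nu,\lambda,\mu,p,\eta$ are not all zero, functions being identified when equal almost everywhere;
\item\label{C3} the spectral condition: $\eta_i\in L^1_{\Lambda_i}$ for $i=1,\dots,r$;
\item\label{C4} transversality: $\lambda\in N_S(x^*(1))$;
\item\label{C5} Hamiltonian maximization: for almost every $t$, $\eta(t)$ belongs to
\[
Q(t):=\bigl\{\zeta\in\R^r: u^*(t)\text{ maximizes }H^\nu(t,x^*(t),\cdot\,,p(t),\zeta)\text{ over }U\bigr\};
\]
\item\label{C6} the adjoint dynamics:
\begin{equation}\label{e:adj}
p(t)=-\nu\nabla c_1(x^*(1))-\lambda-\sum_j\int_{(t,1]}\nabla_xh_j(s,x^*(s))\,d\mu_j(s)+\int_t^1w(s)\,ds,
\end{equation}
where for almost every $t$ the pair $(w(t),\eta(t))$ lies in the closed convex hull of
\[
D(t):=\bigl\{(\omega,\zeta):\zeta\in Q(t),\ \omega\in\partial_xH^\nu(t,x^*(t),u^*(t),p(t),\zeta)\bigr\}.
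\]
\end{enumerate}
\end{theorem}

\begin{remark}
If $g$ is continuously differentiable in $x$, then $D(t)$ is already closed and convex. In that case \ref{C6} gives Clarke's usual inclusion
\begin{equation}\label{e:clarke}
w(t)\in\partial_xH^\nu(t,x^*(t),u^*(t),p(t),\eta(t)).
\end{equation}
This covers frequency constraints on the controls, however nonsmooth $f$ and $c$ may be. For merely Lipschitz $g$, the theorem becomes false if \eqref{e:clarke} is required; see \S\ref{ex:hull}.
\end{remark}

No further stop band can be added to Theorem~\ref{th:pmp}.

\begin{theorem}\label{th:conv}
Let $\Lambda$ be a stop band that is not a $\Lambda(1)$ set. There is a measurable function $b:I\to(-1,1)$ such that the problem
\begin{equation}\label{e:nav}
\begin{aligned}
&\textup{minimize}&&-\int_I\sqrt{1-u^2}\,dt\\
&\textup{subject to}&&\dot x=y=u-b(t),\quad x(0)=0,\quad |u|\le1,\quad \widehat y=0\textup{ on }\Lambda
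\end{aligned}
\end{equation}
has the unique solution $u^*=b$, and this solution has no multipliers satisfying \ref{C1}--\ref{C6}. This remains true if \ref{C3} is dropped.
\end{theorem}

Problem \eqref{e:nav} asks a vehicle of unit speed to make the greatest forward progress in a cross-wind, while the harmonics $\Lambda$ are absent from its lateral velocity. The square root is inessential: one may instead take the unit disc as the control set and the linear running cost $-u_2$.

\begin{corollary}\label{cor:iff}
Fix stop bands $\Lambda_1,\dots,\Lambda_r$. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item in every problem \eqref{e:ocp} with these stop bands, every solution satisfying Assumption~\ref{as:act} has multipliers satisfying \ref{C1}--\ref{C6};
\item each $\Lambda_i$ is a $\Lambda(1)$ set.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{th:pmp} shows that (ii) implies (i). If, say, $\Lambda_1$ is not a $\Lambda(1)$ set, take \eqref{e:nav} and add controls $u_i\in[-1,1]$ with signals $y_i=u_i$ for $i\ge2$. Then $(b,0,\dots,0)$ is a solution satisfying Assumption~\ref{as:act}. Condition \ref{C5} forces $\eta_i=0$ for $i\ge2$, and Theorem~\ref{th:conv} applies.
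\end{proof}

Assumption~\ref{as:act} fails when a single control, entering linearly, drives two constrained signals. The conclusion can then fail too, even with analytic data and no offsets.

\begin{theorem}\label{th:sim}
There are $\Lambda(1)$ stop bands $\Lambda^u$ and $\Lambda^x$, not containing $0$, and a positive real-analytic $1$-periodic function $a$, such that the problem
\begin{equation}\label{e:sim}
\begin{aligned}
&\textup{minimize}&&\int_Iu\,dt\\
&\textup{subject to}&&\dot x=a(t)u,\quad x(0)=0,\quad |u|\le1,\\
&&&\widehat u=0\textup{ on }\Lambda^u,\quad \widehat x=0\textup{ on }\Lambda^x
\end{aligned}
\end{equation}
has $u^*=0$ as its only admissible control. When \eqref{e:sim} is written in the form \eqref{e:ocp} as in Remark~\ref{r:model}, this solution has no multipliers satisfying \ref{C1}--\ref{C6}, even if $\eta$ is allowed to be a periodic distribution with spectrum in the stop bands. The stop bands can be chosen with counting functions of arbitrarily slow growth.
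\end{theorem}

In \eqref{e:sim} the Hamiltonian is linear in $u$ and $u^*$ is interior. Hence \ref{C5} is a linear equation, which makes sense for distributions.

\begin{remark}
The necessity in Corollary~\ref{cor:iff} uses data that are only measurable in time, the usual setting of nonsmooth optimal control. Smoother classes of data may admit more stop bands, and we do not determine them. Also, what fails in Theorem~\ref{th:conv} is the integrability of the multiplier, on every subinterval of $I$. For some arbitrarily sparse stop bands there is not even a measurable multiplier; see \S\ref{ex:thick}.
\end{remark}

\section{Proof of Theorem \ref{th:pmp}}\label{sec:proof}

\noindent\textbf{Sketch of the proof.} There are three steps.
\begin{enumerate}[label=Step (\Roman*),leftmargin=*]
\item We penalize the constraints, measuring the frequency constraints in the dual of $L^1_{\Lambda_1}\times\dots\times L^1_{\Lambda_r}$, and pass to a nearby smooth problem.
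\item We switch between controls on sets whose spectra avoid the stop bands, and obtain an approximate maximum principle.
\item We pass to the limit and show that the multipliers do not all vanish.
\end{enumerate}

Let $X:=\prod_iL^1_{\Lambda_i}$, with the norm of $L^1(I;\R^r)$. By Theorem~\ref{th:KP}, $X$ is reflexive and its unit ball is uniformly integrable. A bounded signal $y$ defines an element $[y]\in X^*$ by $\eta\mapsto\int_I\ip{\eta}{y}\,dt$. The frequency constraints say exactly that $[y]=0$.

By Gronwall's inequality, all state trajectories below stay in one fixed ball, on which $F$ is bounded.

\subsection{Step (I): A nearby smooth problem}

Let $\mathcal U$ be the set of measurable maps $I\to U$, with the complete metric $\dd(u,v):=\operatorname{meas}\{u\ne v\}$. On the Banach space $\R\times\R^d\times C(I;\R^\ell)\times X^*$ define
\[
\Phi(z_0,z_1,z_2,z_3):=\max\Bigl\{z_0,\ |z_1|,\ \max_{t,j}z_{2,j}(t),\ \|z_3\|\Bigr\}.
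\]
Since $X$ is reflexive, $\Phi$ is the support function of the weak$^*$ compact convex set
\[
\mathcal M:=\Bigl\{(\nu,\lambda,\mu,\eta):\nu\ge0,\ \mu_j\ge0,\ \eta\in X,\ \nu+|\lambda|+\sum_j\mu_j(I)+\|\eta\|_1\le1\Bigr\}.
\]

Fix $\eps\in(0,1)$ and put $C^*:=C(u^*)$. For $u\in\mathcal U$ with state $x$ and signal $y$, and for $s\in S$, let
\[
Z(u,s):=\bigl(C(u)-C^*+\eps^2,\ x(1)-s,\ h(\cdot,x(\cdot)),\ [y]\bigr),\qquad J(u):=\min_{s\in S}\Phi(Z(u,s)).
\]
The function $J$ is continuous on $\mathcal U$, by Gronwall's inequality and Lemma~\ref{l:switch}(i). We have $J(u^*)=\eps^2$. Moreover $J>0$ everywhere, because a zero of $J$ would be admissible and cheaper than $u^*$. Theorem~\ref{th:ekeland} gives a control $u'$ with $\dd(u',u^*)\le\eps$ that minimizes $J+\eps\dd(\cdot,u')$.

Let $F_\rho=(f_\rho,c_\rho,g_\rho)$ be the convolution of $F$ in $x$ with a smooth probability density supported in the ball of radius $\rho$. Then $|F_\rho-F|\le L\rho$, and $F_\rho$ is $L$-Lipschitz in $x$ with bounded second derivatives in $x$. Define $Z_\rho$, $J_\rho$ and $H^\nu_\rho$ by using $F_\rho$ in place of $F$, keeping the constant $C^*$. By Gronwall's inequality, $J_\rho\to J$ uniformly on $\mathcal U$ as $\rho\to0$. Choose $\rho\le\eps$ so that
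\[
\sup|J_\rho-J|\le\delta:=\min\{J(u')/4,\ \eps^2/2\}.
\]

The function $\Psi:=J_\rho+\eps\dd(\cdot,u')$ satisfies $\Psi(u')\le J(u')+\delta$ and $\inf\Psi\ge J(u')-\delta$. A second application of Theorem~\ref{th:ekeland} gives a control $u^\eps$ with $\eps\dd(u^\eps,u')\le2\delta$ that minimizes $\Psi+\eps\dd(\cdot,u^\eps)$. Hence
\begin{equation}\label{e:close}
\dd(u^\eps,u^*)\le2\eps,\qquad J_\rho(u^\eps)\ge J(u')-3\delta>0.
\end{equation}
Let $x^\eps$ be the state of the smooth system under $u^\eps$, and let $s^\eps$ be a point of $S$ nearest to $x^\eps(1)$. From now on write $Z(v):=Z_\rho(v,s^\eps)$. Then $\Phi(Z(v))\ge J_\rho(v)$, with equality at $v=u^\eps$. The triangle inequality for $\dd$ gives
\begin{equation}\label{e:min}
\Phi(Z(v))+2\eps\dd(v,u^\eps)\ge\Phi(Z(u^\eps))>0\qquad\text{for all }v\in\mathcal U.
\end{equation}

\subsection{Step (II): An approximate maximum principle}

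A \emph{mixture} is a finitely supported probability measure $\sigma=\sum_{i=1}^n\theta_i\delta_{v_i}$ on $\mathcal U$. Define its state $x_\sigma$ and the vector $Z(\sigma)$ by using the data
\[
F_\sigma(t,x):=\sum_i\theta_iF_\rho(t,x,v_i(t)),
\]
and put $\dd(\sigma,u^\eps):=\sum_i\theta_i\dd(v_i,u^\eps)$.

\medskip\noindent\textbf{Claim.} \emph{Inequality \eqref{e:min} holds with any mixture $\sigma$ in place of $v$.}

\begin{proof}[Proof of the Claim]
We use induction on $n$; the case $n=1$ is \eqref{e:min}. Let $n\ge2$, with all $\theta_i>0$. Take the sets $E_k$ of Lemma~\ref{l:switch}(ii) for $\theta=\theta_1/(\theta_1+\theta_2)$. Let $v^k$ equal $v_1$ on $E_k$ and $v_2$ elsewhere, and put
\[
\sigma_k:=(\theta_1+\theta_2)\delta_{v^k}+\sum_{i\ge3}\theta_i\delta_{v_i}.
\]
The induction hypothesis applies to $\sigma_k$. Along the fixed trajectory $x_\sigma$,
\begin{equation}\label{e:diff}
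F_{\sigma_k}(t,x_\sigma)-F_\sigma(t,x_\sigma)=(\theta_1+\theta_2)(\ind_{E_k}-\theta)\bigl(F_\rho(t,x_\sigma,v_1)-F_\rho(t,x_\sigma,v_2)\bigr).
\end{equation}
These functions are uniformly bounded and tend weakly$^*$ to $0$, so their indefinite integrals tend to $0$ uniformly. By Gronwall's inequality $x_{\sigma_k}\to x_\sigma$ uniformly, and the costs converge too. By Lemma~\ref{l:switch}(ii), the $g$-component of \eqref{e:diff} tends to $0$ in the norm of $X^*$. Hence $Z(\sigma_k)\to Z(\sigma)$ in norm. Weak$^*$ convergence of $\ind_{E_k}$ also gives $\dd(\sigma_k,u^\eps)\to\dd(\sigma,u^\eps)$, so the inequality passes to the limit.
\end{proof}

Given a mixture $\sigma$, put $(\Delta f,\Delta c,\Delta g):=F_\sigma(t,x^\eps)-F_\rho(t,x^\eps,u^\eps)$. Let $f_x,c_x,g_x,h_x$ denote the $x$-derivatives of $f_\rho,c_\rho,g_\rho,h$ along $(x^\eps,u^\eps)$. Let $\xi$ solve $\dot\xi=f_x\xi+\Delta f$ with $\xi(0)=0$. Since the data are smooth in $x$,
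\[
Z\bigl((1-\tau)\delta_{u^\eps}+\tau\sigma\bigr)=Z(u^\eps)+\tau Z'(\sigma)+o(\tau)\qquad\text{as }\tau\downarrow0,
\]
where
\[
Z'(\sigma):=\Bigl(\ip{\nabla c_1(x^\eps(1))}{\xi(1)}+\int_I(c_x\xi+\Delta c)\,dt,\ \ \xi(1),\ \ h_x\xi,\ \ [g_x\xi+\Delta g]\Bigr).
\]
Let $\mathcal M_0$ be the set of $\mathsf m\in\mathcal M$ with $\ip{\mathsf m}{Z(u^\eps)}=\Phi(Z(u^\eps))$; this is the subdifferential of $\Phi$ at $Z(u^\eps)$. The Claim and the formula for the directional derivative of a continuous convex function give
\[
\max_{\mathsf m\in\mathcal M_0}\ip{\mathsf m}{Z'(\sigma)}\ge-2\eps\qquad\text{for every mixture }\sigma.
\]
The map $Z'$ is affine, and $\mathcal M_0$ is convex and weak$^*$ compact. By the minimax theorem, one element $\mathsf m^\eps=(\nu^\eps,\lambda^\eps,\mu^\eps,\eta^\eps)\in\mathcal M_0$ satisfies
\begin{equation}\label{e:var}
\ip{\mathsf m^\eps}{Z'(\sigma)}\ge-2\eps\qquad\text{for every mixture }\sigma.
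\end{equation}
Because $\Phi(Z(u^\eps))>0$, membership in $\mathcal M_0$ forces
\begin{equation}\label{e:norm}
\nu^\eps+|\lambda^\eps|+\sum_j\mu^\eps_j(I)+\|\eta^\eps\|_1=1.
\end{equation}
It also forces $\lambda^\eps$ to be a non-negative multiple of $x^\eps(1)-s^\eps$, and $\mu_j^\eps$ to be supported where $h_j(t,x^\eps(t))>0$.

Let $p^\eps$ solve the linear integral equation obtained from \eqref{e:adj} by inserting $x^\eps,\nu^\eps,\lambda^\eps,\mu^\eps$ and
\[
w^\eps(t):=\nabla_xH^{\nu^\eps}_\rho(t,x^\eps(t),u^\eps(t),p^\eps(t),\eta^\eps(t)).
\]
Fubini's theorem gives
\[
\int_I\ip{p^\eps}{\dot\xi}\,dt=-\ip{\nu^\eps\nabla c_1(x^\eps(1))+\lambda^\eps}{\xi(1)}-\sum_j\int_I(h_x\xi)_j\,d\mu_j^\eps+\int_I\ip{w^\eps}{\xi}\,dt.
\]
Substituting $\dot\xi=f_x\xi+\Delta f$ and rearranging, we obtain
\[
\ip{\mathsf m^\eps}{Z'(\sigma)}=-\int_I\bigl(\ip{p^\eps}{\Delta f}-\nu^\eps\Delta c-\ip{\eta^\eps}{\Delta g}\bigr)\,dt.
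\]
Define the Hamiltonian gap
\[
\gamma^\eps(t):=\max_{v\in U}H_\rho^{\nu^\eps}(t,x^\eps,v,p^\eps,\eta^\eps)-H_\rho^{\nu^\eps}(t,x^\eps,u^\eps,p^\eps,\eta^\eps)\ge0.
\]
Applying \eqref{e:var} to a measurable selection of maximizers yields
\begin{equation}\label{e:gap}
\int_I\gamma^\eps(t)\,dt\le2\eps.
\end{equation}

\subsection{Step (III): Passage to the limit}

Take $\eps=2^{-k}$ and index the objects above by $k$. Then $x^k\to x^*$ uniformly and $s^k\to x^*(1)$. We have
\[
|w^k|\le L\bigl(|p^k|+\nu^k+|\eta^k|\bigr).
\]
By \eqref{e:norm} and Gronwall's inequality, the $p^k$ are uniformly bounded. The sequence $(w^k,\eta^k)$ is therefore uniformly integrable.

Pass to a subsequence along which $\nu^k\to\nu$, $\lambda^k\to\lambda$, $\mu^k\to\mu$ weakly$^*$, and $(w^k,\eta^k)$ generates a Young measure $(\pi_t)$ as in Theorem~\ref{th:young}. Then $(w^k,\eta^k)$ converges weakly in $L^1$ to the function $(w,\eta)$ whose value at $t$ is the barycentre of $\pi_t$.

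Conditions \ref{C1} and \ref{C4} follow from the properties noted after \eqref{e:norm}. Condition \ref{C3} holds because $X$ is weakly closed. Define $p$ by \eqref{e:adj}. Then $p^k(t)\to p(t)$ whenever $t$ is not an atom of any $\mu_j$.

The bounds in \eqref{e:close} and \eqref{e:gap} are summable in $k$. Hence, for almost every $t$,
\[
u^k(t)=u^*(t)\text{ for all large }k,\qquad \gamma^k(t)\to0,\qquad p^k(t)\to p(t).
\]
Fix such a $t$, and let $(\omega,\zeta)$ be a cluster point of $(w^k(t),\eta^k(t))$. From $\gamma^k(t)\to0$ we get $\zeta\in Q(t)$.

Now consider the fixed Lipschitz function $G:=H^\nu(t,\cdot\,,u^*(t),p(t),\zeta)$. For large $k$, the vector $w^k(t)$ differs from the gradient at $x^k(t)$ of the $k$th mollification of $G$ by at most
\[
L\bigl(|p^k(t)-p(t)|+|\nu^k-\nu|+|\eta^k(t)-\zeta|\bigr).
\]
That gradient is an average of gradients of $G$ at points tending uniformly to $x^*(t)$. Since $\partial G$ is upper semicontinuous with compact convex values, $\omega\in\partial G(x^*(t))$.

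Thus every cluster point lies in $D(t)$. By Theorem~\ref{th:young}, $\pi_t$ is supported in $D(t)$ for almost every $t$. Taking barycentres gives \ref{C6}. It also gives \ref{C5}, because $H^\nu$ is affine in $\zeta$ and so $Q(t)$ is closed and convex.

It remains to prove \ref{C2}. Suppose that $\nu,\lambda,\mu,p,\eta$ all vanish. Then $\|\eta^k\|_1\to1$ by \eqref{e:norm}. For almost every $t$,
\[
Q(t)=\bigl\{\zeta:\ip{\zeta}{g(t,x^*(t),v)-y^*(t)}\ge0\text{ for all }v\in U\bigr\}.
\]
For each $v\in U$, the linear function of $\zeta$ displayed here is non-negative on the support of $\pi_t$. Its mean is zero because $\eta(t)=0$, so it vanishes on that support. By Assumption~\ref{as:act}, $\zeta=0$ on the support of $\pi_t$. Theorem~\ref{th:young} now gives
\[
\|\eta^k\|_1\longrightarrow\int_I\int|\zeta|\,d\pi_t(\omega,\zeta)\,dt=0,
\]
a contradiction. \qed

\section{Examples}\label{sec:ex}

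\subsection{Example 1: Stop bands that are not $\Lambda(1)$ sets}

We prove Theorem~\ref{th:conv}. For $s\in\R$ and $|v|\le1$ put
\[
\beta(s):=\frac{s}{\sqrt{1+s^2}},\qquad R(s,v):=\sqrt{1+s^2}-sv-\sqrt{1-v^2}.
\]
By the Cauchy--Schwarz inequality $R\ge0$. Also $R(s,\beta(s))=0$ and $R(s,v)\le1+2|s|$.

Let $Y$ be the closure of $L^1_\Lambda$, under convergence in measure, in the space of real measurable functions on $I$. It is a complete metrizable vector space. We show that a generic $\phi\in Y$, in the sense of Baire, has the following two properties.

\emph{First,}
\begin{equation}\label{e:nogap}
\inf_{\eta\in L^1_\Lambda}\int_IR\bigl(\eta(t),\beta(\phi(t))\bigr)\,dt=0.
\end{equation}
For fixed $\eta$ the integral is continuous in $\phi$, by dominated convergence. So the infimum is a non-negative upper semicontinuous function of $\phi$. It vanishes on the dense set $L^1_\Lambda$, and hence on a dense $G_\delta$ set.

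\emph{Second,} $\phi$ is not integrable on any nondegenerate subinterval of $I$. By Theorem~\ref{th:KP} there are $\eta_k\in L^1_\Lambda$ tending to $0$ in measure, with norms bounded away from $0$. After multiplying by slowly growing constants, we may assume that $\|\eta_k\|_1\to\infty$ while still $\eta_k\to0$ in measure.

Fix a nondegenerate interval $I'\subset I$. Averaging over periodic translates shows that each $\eta_k$ can be replaced by a translate with $\int_{I'}|\eta_k|\ge|I'|\,\|\eta_k\|_1$. For $n\in\mathbb N$, the set $\{\phi\in Y:\int_{I'}|\phi|\le n\}$ is closed, by Fatou's lemma. If $\phi$ lies in it, then $\phi+\eta_k$ tends to $\phi$ and eventually lies outside it. So this set is nowhere dense. Taking the union over $n$ and over intervals with rational endpoints proves the second property.

Choose $\phi$ with both properties, and put $b:=\beta(\phi)$. If $u$ is admissible in \eqref{e:nav} and $\eta\in L^1_\Lambda$, then $\int_I\eta(u-b)\,dt=0$. Therefore
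\[
C(u)-C(b)=\int_IR(\eta,u)\,dt-\int_IR(\eta,b)\,dt\ge-\int_IR(\eta,b)\,dt.
\]
By \eqref{e:nogap}, the admissible control $b$ is optimal. It is the only solution, by strict convexity.

The data do not depend on $x$, and there are no pointwise state or terminal constraints. So \ref{C4} and \ref{C6} give $\lambda=0$ and $p=0$. Since $|b|<1$, condition \ref{C5} makes the derivative of $\nu\sqrt{1-v^2}-\eta(t)v$ vanish at $v=b(t)$. This means that $\eta=-\nu\phi$ almost everywhere. Integrability of $\eta$ forces $\nu=0$, and then $\eta=0$, contrary to \ref{C2}. \qed

\medskip
If $0\notin\Lambda$, the same example works with the constraint $\widehat x=0$ on $\Lambda$. By Remark~\ref{r:model} this only adds the condition $x(1)=0$, which $u^*=b$ satisfies. Now $p=-\lambda$ is constant and $\eta=p-\nu\phi$. Hence $\nu=0$, and $\eta=p=0$ because $\eta$ has mean zero.

\subsection{Example 2: Simultaneous constraints on state and control}

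We prove Theorem~\ref{th:sim}. Choose any integers with $N_1\ge100$ and $N_{k+1}\ge100N_k$. Choose integers $n_k$ with $1\le n_k\le k$ that take every positive value infinitely often. Put $M_k:=N_k+n_k$ and $M_0=N_0:=0$, and define
\begin{gather*}
a(t):=1+2\sum_{j\ge1}e^{-N_j}\cos(2\pi N_jt),\qquad \Lambda^x:=\{\pm M_k:k\ge1\},\\
\Lambda^u:=\{\pm M_k\pm N_j:0\le j<k\}\cup\{\pm(M_k+N_k):k\ge1\}.
\end{gather*}
The function $a$ is positive and real-analytic. The positive elements of $\Lambda^u$ with leading index $k$ lie in $[0.99N_k,\,2.01N_k]$, and no dyadic interval meets two of these ranges. By Lemma~\ref{l:LP}, $\Lambda^u$ and its subset $\Lambda^x$ are $\Lambda(1)$ sets. Their counting functions grow as slowly as we wish if $N_k$ grows fast enough.

By Remark~\ref{r:model}, problem \eqref{e:sim} has the form \eqref{e:ocp} with $y=(u,au)$, $\Lambda_1=\Lambda^u$, $\Lambda_2=\Lambda^x$ and $S=\{0\}$.

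\smallskip\emph{The only admissible control is $0$.} For admissible $u$ and $k\ge1$,
\[
0=\widehat{au}(M_k)=\widehat u(M_k)+\sum_{j\ge1}e^{-N_j}\bigl(\widehat u(M_k-N_j)+\widehat u(M_k+N_j)\bigr).
\]
The first term vanishes, and so do all terms with $j\le k$ except $e^{-N_k}\widehat u(n_k)$. Hence
\[
|\widehat u(n_k)|\le2e^{N_k}\sum_{j>k}e^{-N_j}\longrightarrow0.
\]
Every positive integer equals $n_k$ for infinitely many $k$, so the real function $u$ is constant. The condition $x(1)=0$ then gives $u=0$.

\smallskip\emph{There are no multipliers.} Here $p=-\lambda$ is constant, and \ref{C5} reads
\begin{equation}\label{e:stat}
a\chi=\eta_1+\nu,\qquad\text{where }\chi:=p-\eta_2.
\end{equation}
The distribution $\chi$ has spectrum in $\{\pm M_i:i\ge0\}$, and $a\chi$ has spectrum in $\Lambda^u\cup\{0\}$. We show that $\chi=0$.

Fix $k\ge0$. Take any of the infinitely many $j>k$ with $n_j=M_k+1$, and put $n:=M_k+N_j$. Then $N_j\le n\le1.02N_j$. We list the representations $n=\pm M_i\pm N_l$ with $i,l\ge0$.
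\begin{itemize}[label=$\circ$,leftmargin=*]
\item If $i\ne l$, then $|\pm M_i\pm N_l|$ is within three percent of $N_{\max(i,l)}$. So $\max(i,l)=j$, and the leading sign is positive. The case $i=j$ would require $\pm N_l=M_k-n_j=-1$, which is impossible. The case $l=j$ gives only $n=M_k+N_j$.
\item If $i=l$, then $\pm(M_i+N_i)\ne n$, because $2N_i\le M_i+N_i\le2.01N_i$. What remains is $n=M_i-N_i=n_i$, which requires $i\ge n>j$.
\end{itemize}
In particular $n\notin\Lambda^u\cup\{0\}$, and so
\[
0=\widehat{a\chi}(n)=e^{-N_j}\widehat\chi(M_k)+\sum_{i>j,\ n_i=n}e^{-N_i}\widehat\chi(M_i).
\]
The Fourier coefficients of a distribution grow at most polynomially, so the sum is $o(e^{-N_j})$ as $j\to\infty$. Therefore $\widehat\chi(M_k)=0$ for every $k\ge0$, and $\chi=0$ because $\chi$ is real.

Neither stop band contains $0$. Hence $\chi=0$ gives $p=0$ and $\eta_2=0$, and then \eqref{e:stat} gives $\nu=0$ and $\eta_1=0$. \qed

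\medskip
By Lyapunov's convexity theorem, any finitely many of the frequency constraints in \eqref{e:sim} are met by a control with $|u|=1$ almost everywhere. With the cost $-\int_Iu^2\,dt$, every finite truncation of the stop bands thus has optimal value $-1$, whereas the full problem has value $0$.

\subsection{Example 3: No measurable multiplier}\label{ex:thick}

Let the stop band $\Lambda$ contain arbitrarily long intervals of integers; it may still be arbitrarily sparse. We construct $b:I\to(-1,1)$ such that $u=b$ is the only control satisfying the constraints of \eqref{e:nav}.

Let $(\psi_j)_{j\ge1}$ list each of the functions $\pm\cos2\pi nt$ and $\pm\sin2\pi nt$, $n\ge0$, infinitely often. Let $d_j$ be the degree of $\psi_j$, and put $\theta_j:=2^{-j^2}$. Apply Lemma~\ref{l:NO} with $\theta=\theta_j$ and
\[
\Sigma=\{0\}\cup\bigl\{n:\{n-d_j,\dots,n+d_j\}\not\subset\Lambda\bigr\}.
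\]
We obtain a set $E_j$ of measure $\theta_j$ with $(\ind_{E_j}-\theta_j)\psi_j\in L^1_\Lambda$. Put $b:=(1-1/j)\operatorname{sgn}\psi_j$ on $E_j\setminus\bigcup_{i>j}E_i$ for each $j$, and $b:=0$ elsewhere. For admissible $u$,
\[
\int_I\psi_j(u-b)\,dt=\frac1{\theta_j}\int_{E_j}\psi_j(u-b)\,dt\le\frac1j+\frac2{\theta_j}\sum_{i>j}\theta_i\longrightarrow0.
\]
So all Fourier coefficients of $u-b$ vanish.

The control $b$ is therefore optimal for every cost, in particular for $c=-u^2$. Here $p=0$, and the function $\nu v^2-\eta(t)v$ with $\nu\ge0$ attains its maximum over $[-1,1]$ at the interior point $b(t)$ only if $\nu=\eta(t)=0$. Thus \ref{C5} has no nontrivial solution even with a merely measurable $\eta$.

\subsection{Example 4: The convex hull in the adjoint inclusion}\label{ex:hull}

For $k,j\ge1$ let $M_k:=10^{2k}$ and $N_j:=10^{2j-1}$. The numbers $\pm M_k\pm N_j$ are all distinct. Put
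\[
\Lambda_1:=\{\pm M_k\},\quad\Lambda_2:=\{\pm M_k\pm N_j:j\le k\},\quad a(t):=\sum_{j\ge1}2^{-j-5}\cos(2\pi N_jt).
\]
Both stop bands are $\Lambda(1)$ sets, by Lemma~\ref{l:LP}. The $k$th partial sum $a_k$ of $a$ satisfies $\|a-a_k\|_\infty\le2^{-k-5}$.

Define $\kappa(t,2^{-k}):=2^{-k}\cos(2\pi M_kt)$ for $k\ge1$, and interpolate linearly in $x$ between these points. Put $\kappa(t,x):=0$ for $x\le0$ and $\kappa(t,x):=\kappa(t,\frac12)$ for $x\ge\frac12$. Then $\kappa$ is $3$-Lipschitz in $x$. Take $d=1$, $\bar x=0$, $S=\R$, $U=[-1,1]^3$, no pointwise state constraints, and
\[
f=\ind_{\{t<1/2\}}u_3,\quad g=\bigl(u_1-\ind_{\{t\ge1/2\}}\kappa(t,x),\ u_2\bigr),\quad c=|u_1+a(t)u_2|,\quad c_1=-\frac{x}{16}.
\]
Assumption~\ref{as:act} holds.

The control $u^*=0$ is optimal. To see this, let $u$ be admissible, and let $\alpha\le\frac12$ be the constant value of its state on $[\frac12,1]$. If $\alpha\le0$, its cost is non-negative. If $\alpha>0$, then $\kappa(\cdot,\alpha)$ is a combination of at most two cosines, with non-negative coefficients summing to $\alpha$. One of them, of frequency $M_k$, has coefficient at least $\alpha/2$, and $\alpha\ge2^{-k-1}$. The frequency constraints give
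\[
\int_Iu_1\cos(2\pi M_kt)\,dt\ge\frac\alpha8,\qquad\int_Iu_2\,a_k\cos(2\pi M_kt)\,dt=0.
\]
Hence $\int_I|u_1+au_2|\,dt\ge\alpha/8-2^{-k-5}\ge\alpha/16$, and the cost is again non-negative.

Condition \ref{C5} gives $p=0$ almost everywhere on $(0,\frac12)$. Applied along the line $u_1=-a(t)u_2$, it also gives $\eta_2=a\eta_1$. The Fourier coefficient of $a\eta_1$ at $M_k+N_{k+1}\notin\Lambda_2$ is $2^{-k-7}\widehat{\eta_1}(M_k)$, so \ref{C3} forces $\eta=0$. If \eqref{e:clarke} held, then $w=0$ and $p\equiv\nu/16$, and all multipliers would vanish. Thus \eqref{e:clarke} cannot be required in Theorem~\ref{th:pmp}.

This example relies on $\kappa$ failing to be directionally differentiable at $x=0$. We do not know whether \eqref{e:clarke} can be required when the data are Clarke regular, as is assumed in \cite{KPCB19}.

\appendix

\section{Variational Principle and Young Measures}\label{app:A}

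\begin{theorem}[\cite{Eke74}]\label{th:ekeland}
Let $(V,\dd)$ be a complete metric space, let $\Psi:V\to\R$ be continuous and bounded below, and let $v_0\in V$ and $\eps>0$. There is $v_1\in V$ that minimizes $\Psi+\eps\dd(\cdot,v_1)$ and satisfies $\eps\dd(v_1,v_0)\le\Psi(v_0)-\inf\Psi$.
\end{theorem}

\begin{theorem}[see \cite{Bal00}]\label{th:young}
Every uniformly integrable sequence in $L^1(I;\R^n)$ has a subsequence $(z_k)$ for which there is a measurable family $(\pi_t)_{t\in I}$ of probability measures on $\R^n$ such that
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item for every continuous $\varphi:\R^n\to\R$ of at most linear growth, $\varphi(z_k)$ converges weakly in $L^1$ to $t\mapsto\int\varphi\,d\pi_t$;
\item for almost every $t$, each point in the support of $\pi_t$ is a cluster point of $(z_k(t))$.
\end{enumerate}
\end{theorem}

\section{Auxiliary Lemmas}\label{app:B}

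A set of integers has \emph{long gaps} if its complement contains arbitrarily long intervals. The first lemma is the construction of Nazarov and Olevskii \cite{NO18}, carried out on the circle.

\begin{lemma}\label{l:NO}
Let $\Sigma=-\Sigma\subset\Z$ have long gaps, and let $0<\theta<1$. There is a measurable set $E\subset I$ such that the spectrum of $\ind_E-\theta$ is disjoint from $\Sigma$.
\end{lemma}

\begin{proof}
Put $\phi_0:=\theta$. Given a trigonometric polynomial $\phi_k$ of degree $d_k$, choose an integer $N_k>3d_k$ with $[N_k-2d_k,N_k+2d_k]\cap\Sigma=\emptyset$, and put
\[
\phi_{k+1}:=\phi_k+\phi_k(1-\phi_k)\cos(2\pi N_kt).
\]
By induction, $0\le\phi_k\le1$. The increments have mutually disjoint spectra, all disjoint from $\Sigma$. They are therefore orthogonal, and the bounded sequence $\phi_k$ converges in $L^2$. Moreover
\[
\|\phi_k(1-\phi_k)\|_2^2=2\|\phi_{k+1}-\phi_k\|_2^2\longrightarrow0,
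\]
so the limit is an indicator function.
\end{proof}

\begin{lemma}\label{l:switch}
Let $\Lambda_1,\dots,\Lambda_r$ be $\Lambda(1)$ stop bands, and let $X$ and $[\,\cdot\,]$ be as in \S\ref{sec:proof}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If the signals $y_k$ are uniformly bounded and tend to $0$ in measure, then $\|[y_k]\|\to0$.
\item For $0<\theta<1$ there are measurable sets $E_k\subset I$ such that $\ind_{E_k}\to\theta$ weakly$^*$ in $L^\infty$, and $\|[(\ind_{E_k}-\theta)y]\|\to0$ for every bounded signal $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\eta$ in the unit ball of $X$ and $\delta>0$,
\[
\Bigl|\int_I\ip{\eta}{y_k}\,dt\Bigr|\le\delta+\|y_k\|_\infty\int_{\{|y_k|>\delta\}}|\eta|\,dt.
\]
The last term tends to $0$ uniformly in $\eta$, by uniform integrability.

(ii) The set $\Lambda:=\{0\}\cup\Lambda_1\cup\dots\cup\Lambda_r$ has long gaps. Otherwise finitely many translates of $\{0\}$ and of the $\Lambda_i$ would cover $\Z$. By van der Waerden's theorem some $\Lambda_i$ would then contain arbitrarily long arithmetic progressions, which was excluded in \S\ref{sec:prelim}.

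Hence $\Sigma_k:=\Lambda+\{-k,\dots,k\}$ has long gaps too. Let $E_k$ be the set given by Lemma~\ref{l:NO} for $\Sigma_k$. The functions $\ind_{E_k}-\theta$ are bounded by $1$ and have no spectrum in $[-k,k]$, so they tend weakly$^*$ to $0$.

Let $y_k$ be the Fej\'er mean of $y$ of degree $k$. The spectrum of $(\ind_{E_k}-\theta)y_k$ is disjoint from $\Lambda$, so $[(\ind_{E_k}-\theta)y_k]=0$. The remainders $(\ind_{E_k}-\theta)(y-y_k)$ are uniformly bounded and tend to $0$ in measure, so (i) applies to them.
\end{proof}

The last lemma is a standard consequence of Littlewood--Paley theory.

\begin{lemma}\label{l:LP}
Let $\Gamma=\{0,\pm N_1,\pm N_2,\dots\}$ with $N_{j+1}\ge2N_j>0$. Let $\Lambda$ be a stop band whose intersection with each dyadic interval $[2^k,2^{k+1})$ lies in a translate of $\Gamma$. Then $\Lambda$ is a $\Lambda(4)$ set, and hence a $\Lambda(1)$ set.
\end{lemma}

\begin{proof}
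Split a trigonometric polynomial $\phi$ with spectrum in $\Lambda$ into its constant term and its positive and negative dyadic pieces, denoted $\phi_k$. The inequality for lacunary series \cite[Chapter V]{Zyg02} gives $\|\phi_k\|_4\le K\|\phi_k\|_2$, with $K$ independent of $k$. The Littlewood--Paley inequality \cite[Chapter XV]{Zyg02} then gives
\[
\|\phi\|_4^2\le K'\Bigl\|\sum_k|\phi_k|^2\Bigr\|_2\le K'\sum_k\|\phi_k\|_4^2\le K'K^2\|\phi\|_2^2.\qedhere
\]
\end{proof}

\end{document}
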